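# Optimal Excess Risk for Learning from Noisy Similar and Dissimilar Data under Any Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When class labels are costly or sensitive, a classifier can be trained from pairs marked Similar (S) or Dissimilar (D). Dan, Bao and Sugiyama showed how to correct for noise in these marks. Their excess risk bound has order $\varepsilon/|\Delta|$, where $\varepsilon$ is the Rademacher complexity inflated by the noise and $\Delta$ measures class imbalance. It is therefore vacuous for nearly balanced classes. We determine the optimal form of this bound under both of their noise models. For every bounded loss and every model class, $|\Delta|$ can be replaced by $\max(|\Delta|,\kappa_*)$, with $\kappa_*$ computed from the loss and $\varepsilon$. A separate term, free of the model complexity, accounts for deciding which class is which. Both terms have matching lower bounds with no logarithmic gap. For the squared and logistic losses, the optimal rate at balance is $\varepsilon^{2/3}$ up to class assignment. For kernel models, a polynomial-time algorithm attains the resulting rate $n^{-1/3}$ up to a logarithm.

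## 1 Introduction

People who cannot or will not name the class of an instance can often say whether two instances share a class. Bao et al. [2018] and Shimada et al. [2019] turned such answers into unbiased estimates of the classification risk. Building on loss correction [Natarajan et al., 2013], Dan et al. [2020] extended this to answers affected by *pairing corruption* or *labeling corruption*. Their Theorem 1 bounds the excess risk for any Lipschitz loss and any model class.

These estimators split each pair into two separate instances and then divide by the class imbalance. The same division appears in recent work [Tate et al., 2026]. Another line of research keeps the pair intact and fits a product of two predictions [Zhang and Yan, 2007; Bao et al., 2022; Nguyen et al., 2023]. The closest result is that of Bao et al. [2022]. For uncorrupted pairs and any prior, they bound the excess 0-1 risk up to class assignment. Apart from an approximation error, their bound is of order $\varepsilon^{1/2}$ for the hinge loss and $\varepsilon^{1/4}$ for the squared and logistic losses. It does not control the excess surrogate risk relative to the best model in the class, which is the quantity bounded by Dan et al.

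We find the minimax rate for that quantity. Our method weights each instance by a learned function of its partner. Ordinary loss correction corresponds to the constant weight. The main difficulty is to find a good weight when only the Rademacher complexity of the class is controlled and the model may be misspecified.

Our contributions are:

- A generalization bound for every bounded loss and every class (Theorem 1). Up to an absolute constant it is never worse than the bound of Dan et al., and near balance it is polynomially better. It does not use the value of the prior.
- A polynomial-time algorithm for kernel models with the squared or logistic loss (Theorem 2).
- Matching lower bounds, together with a proof that the improvement is impossible from the pointwise data used by loss correction (Theorem 3).

## 2 Problem Setup

Let $\mathcal Z$ be a distribution on $\mathcal X\times\{\pm1\}$ with class prior $\pi=P(Y=1)$. We observe $n$ independent triples $(X_i,X_i',Q_i)$. Each comes from two independent draws $(X,Y),(X',Y')\sim\mathcal Z$, and $Q\in\{\pm1\}$ is a noisy version of $YY'$. Given the labels, the noise is independent of the instances. We use the two noise models of Dan et al. [2020], with known rates below $1/2$.

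### 2.1 Noise Model 1: Pairing Corruption

The value $YY'$ is flipped with probability $\rho_S$ when it is $1$ and with probability $\rho_D$ when it is $-1$. For this model put
$$a=\rho_D-\rho_S,\qquad b=0,\qquad \gamma=1-\rho_S-\rho_D .$$

### 2.2 Noise Model 2: Labeling Corruption

The two labels are flipped independently, a positive one with probability $\rho_+$ and a negative one with probability $\rho_-$. Then $Q$ is the product of the results. For this model put
$$a=0,\qquad b=\frac{\rho_+-\rho_-}{1-\rho_+-\rho_-},\qquad \gamma=(1-\rho_+-\rho_-)^2 .$$

In both models $E[Q\mid Y,Y']=a+\gamma(Y-b)(Y'-b)$, with $|a|\le1/2$, $|b|<1$ and $0<\gamma\le1$. Define
$$W=\frac{Q-a}{\gamma},\qquad s(x)=E[Y\mid X=x]-b,\qquad \Delta=Es(X)=2\pi-1-b .$$
Then
$$|s|\le2,\qquad |W|\le 2/\gamma,\qquad E[W\mid X,X']=s(X)s(X').\tag{1}$$

Let $\ell:\mathcal T\times\{\pm1\}\to[0,1]$ be a loss for which $\{(\ell(t,1),\ell(t,-1)):t\in\mathcal T\}$ is closed. Let $F$ be a class of maps $\mathcal X\to\mathcal T$, with the usual measurability conventions. The risk and excess risk are
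$$R(f)=E\,\ell(f(X),Y),\qquad \mathcal E(f)=R(f)-\inf_{f'\in F}R(f').$$
With independent uniform signs $\sigma_i$, put
$$\mathcal R_n(H)=E\sup_{h\in H}\frac1n\sum_{i=1}^n\sigma_ih(X_i),\qquad \mathcal R_n^\ell(F)=\sum_{y=\pm1}\mathcal R_n(\ell(\cdot,y)\circ F).$$
If $\ell$ is $L$-Lipschitz, contraction gives $\mathcal R_n^\ell(F)\le2L\mathcal R_n(F)$.

We write $Ph=Eh(X)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P)$. The symbol $[z]_\tau$ denotes $z$ clipped to $[-\tau,\tau]$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 3 Weighted Loss Correction Approach

Let $t_0$ minimize $\bar\ell(t)=\frac{1+b}2\ell(t,1)+\frac{1-b}2\ell(t,-1)$. This is the best prediction at a point where $s=0$. Put
$$A(t)=\bar\ell(t)-\bar\ell(t_0),\qquad B(t)=\frac{\ell(t,-1)-\ell(t,1)}2-\frac{\ell(t_0,-1)-\ell(t_0,1)}2 .$$
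Then $0\le A\le1$, $|B|\le1$ and $\ell(t,y)-\ell(t_0,y)=A(t)-(y-b)B(t)$. This is a recentred form of the loss factorization of Patrini et al. [2016]. With $u_f=B\circ f$, it gives
$$R(f)-R(t_0)=PA(f)-\langle s,u_f\rangle.\tag{2}$$
We assume $B\not\equiv0$, since otherwise $t_0$ is always optimal.

Only the last term of (2) involves labels. By (1), any weight function $g$ satisfies
$$E[W g(X')u_f(X)]=\langle s,g\rangle\,\langle s,u_f\rangle.$$
Taking $g=1$ and dividing by $\langle s,1\rangle=\Delta$ recovers the corrected loss of Dan et al. We will instead learn a weight with $\|g\|\le1$ and large $|\langle s,g\rangle|$.

Fix $\delta\in(0,1)$. We use the following notation.

- $r$ is any number with $r\ge\mathcal R_n^\ell(F)+\sqrt{\log(e/\delta)/n}$, and $\varepsilon=r/\gamma$.
- $\nu=\sqrt{\log(e/\delta)/n}\,/(\gamma|\Delta|)$.
- $\psi(\theta)=\sup_t\{\theta|B(t)|-A(t)\}$ for $\theta\geq0$.
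- $\Psi(\kappa)=\sup_{m\ge1}\psi(m\kappa)/m^2$, which equals $\kappa^2\sup_{\theta\ge\kappa}\psi(\theta)/\theta^2$ for $\kappa>0$.
- $\kappa_*$ is the solution of $\kappa_*\Psi(\kappa_*)=\varepsilon$.
- $G=\max\{0,\mathcal E(t_0)\}$ is the advantage of the class over the constant $t_0$.

For a convex margin loss and $b=0$, $\psi$ is the $\psi$-transform of Bartlett et al. [2006]. The function $\Psi$ is convex, positive on $(0,\infty)$, and satisfies
$$\Psi(\kappa)\le\kappa,\qquad m\Psi(\kappa)\le\Psi(m\kappa)\le m^2\Psi(\kappa)\quad(m\ge1).\tag{3}$$
Hence $\Psi$ is an increasing bijection of $[0,\infty)$, $\kappa_*$ is well defined, and $\varepsilon\le\kappa_*^2$.

The corrected loss of Dan et al. has Lipschitz constant and range of order $1/(\gamma|\Delta|)$. In this notation their bound is therefore of order $\varepsilon/|\Delta|$.

**Lemma 1**: For every $f$ and every $\kappa>0$, $\ \kappa\|u_f\|-PA(f)\le2\Psi(\kappa)$.

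*Proof.* We may assume $\|u_f\|>0$. Let $\theta(x)=\kappa|u_f(x)|/\|u_f\|$, so that $P\theta^2=\kappa^2$. The left side equals $P[\theta|B(f)|-A(f)]\le P\psi(\theta)$. Since $\psi$ is nondecreasing, $\psi(\theta)\le\Psi(\kappa)\max(1,\theta^2/\kappa^2)$. Take expectations. ∎

A learned weight may be heavy-tailed, so we use the classical clipped mean
$$M_{v,k}(V_1,\dots,V_N)=\frac1N\sum_{i=1}^N[V_i]_{v\sqrt{N/k}} .$$

**Lemma 2**: Let $V_1,\dots,V_N$ be independent with $\frac1N\sum_iEV_i^2\le v^2$. With probability at least $1-2e^{-k}$,
$$\Big|M_{v,k}-\frac1N\sum_iEV_i\Big|\le3v\sqrt{k/N}.$$

*Proof.* Assume $v>0$ and let $\tau=v\sqrt{N/k}$. Since $|V-[V]_\tau|\le V^2/(4\tau)$, the bias is at most $v^2/(4\tau)$. Bernstein's inequality bounds the deviation by $v\sqrt{2k/N}+4\tau k/(3N)$. Finally, $\frac14+\sqrt2+\frac43<3$. ∎

We also need three known results. Here $P_N$ is the empirical mean over $N$ independent instances, and $H$ is a class with values in $[-2,2]$.

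- **(K1)** (Symmetrization and McDiarmid's inequality.) Each of $\sup_H(P-P_N)h$, $\sup_H(P_N-P)h$ and the empirical Rademacher complexity of $H$ is at most $2\mathcal R_N(H)+C\sqrt{k/N}$ with probability at least $1-e^{-k}$.
- **(K2)** ([Bartlett et al., 2005, Theorem 2.1].) If all functions in $H$ have variance at most $v^2$, each of these two suprema is at most $C(\mathcal R_N(H)+v\sqrt{k/N}+k/N)$ with probability at least $1-e^{-k}$.
- **(K3)** Let $T\subset[-1,1]^N$ and $|u|_p=(\frac1N\sum_i|u_i|^p)^{1/p}$. There are maps $u\mapsto u^\circ$ and $p_0,p_1,\dots$ from $T$ to $[-1,1]^N$, with $p_j$ taking at most $2^{2^j}$ values, such that for all $u\in T$
$$|u-u^\circ|_1+\sum_{j\ge0}\sqrt{2^j/N}\,|u^\circ-p_j(u)|_2\le C\,E\sup_{u'\in T}\frac1N\sum_i\sigma_iu'_i .$$

To obtain (K3), apply the theorem of Bednorz and Latała [2014]. It gives $T\subset T_1+T_2$, where the $\ell_1$ radius of $T_1$ and the Gaussian width of $T_2$ are at most $CE\sup_T\sum_i\sigma_iu_i$. Then apply the majorizing measure theorem [Talagrand, 2014] to $T_2$, and clip all coordinates to $[-1,1]$. Clipping fixes $T$ and does not increase distances.

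**Choosing the Weight**: Let $k_0=\log(16/\delta)$ and assume $n\ge5k_0$. Split the data into three folds of size $N=\lfloor n/3\rfloor\ge n/5$. Within a fold, $P_N$ averages over the first members of the pairs. Put
$$F_0=F\cup\{t_0\},\qquad U=\{u_f:f\in F_0\}\cup\{1\}.$$
The quantity $N\mathcal R_N$ is nondecreasing in $N$, and adding one bounded function to a bounded class raises $\mathcal R_N$ by at most $C/\sqrt N$. Hence $\mathcal R_N(U)$ and $\mathcal R_N(A\circ F_0)$ are at most $Cr$.

Let $j_0\le j_1$ be the least integers with $2^{j_0}\ge k_0$ and $2^{j_1}\ge N$. For $j_0\le j\le j_1$ put $\alpha_j=r\sqrt{N/2^j}$. Since $k_0/N\le15r^2$,
$$\alpha_{j_0}\ge1/6,\qquad r/2\le\alpha_{j_1}\le r.$$
Twice we will apply Lemma 2 with $k=2^{j+2}$ to at most $e^{2^{j+1}}$ quantities at each level $j$. The total failure probability is then at most
$$\sum_{j\ge j_0}2e^{-2^{j+1}}\le e^{-k_0}.\tag{4}$$

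The next lemma is the main step. The factor $\|u\|$ under its square root is what produces rates faster than $\varepsilon^{1/2}$.

**Lemma 3**: From the first two folds one can construct $\hat g$ such that, with probability at least $1-3e^{-k_0}$, we have $\|\hat g\|\le1$ and $\kappa=|\langle s,\hat g\rangle|$ satisfies
$$|\langle s,u\rangle|\le C\Big(\kappa\|u\|+\sqrt{\varepsilon\|u\|}+\varepsilon\Big)\quad\text{for all }u\in U.$$

*Proof.* Put $\tau_j=\alpha_j^2/r$ and $h_j(z)=\min(|z|,z^2/\tau_j)$. This function is 2-Lipschitz and satisfies
$$h_j(z+z')\le4h_j(z)+4h_j(z'),\qquad h_{j+1}\le2h_j,\tag{5}$$
$$[z]_{\tau_j}^2\le\tau_jh_j(z),\qquad |z-[z]_{\tau_j}|\le h_j(z).\tag{6}$$

*Step 1: comparing the first fold with the population.* For a constant $K\geq1$, consider the functions
$$\frac{Kr}{\max\{Kr,Ph_j(w)\}}\,h_j(w),\qquad w\in U-U .$$
They take values in $[0,2]$ and have variance at most $2Kr$. Their Rademacher complexity is at most $4\mathcal R_N(U)$. This follows from contraction, because the scaling factors lie in $[0,1]$ and $0\in U-U$.

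Apply (K2) in both directions at every level, with $k=k_0+\log(2j_1)\le C\sqrt{Nk_0}\le CNr$. All deviations are at most $C(1+\sqrt K)r$, which is at most $Kr/2$ for a large absolute $K$. Undoing the scaling, with probability at least $1-e^{-k_0}$,
$$Ph_j(w)\le2P_Nh_j(w)+Kr,\qquad P_Nh_j(w)\le2Ph_j(w)+Kr\tag{7}$$
for all levels $j$ and all $w\in U-U$.

*Step 2: building candidates.* By (K1), with probability at least $1-e^{-k_0}$ the empirical complexity of $U$ on the first fold is at most $Cr$. Apply (K3) to the restrictions of $U$ to that fold. Choose one member of $U$ for each value of $p_j$, and let $u^{(j)}$ be the member chosen for $p_j(u)$.

On the fold, $u-u^{(j)}$ is the sum of a vector with $|\cdot|_1\le Cr$ and a vector with $|\cdot|_2\le C\alpha_j$. By (5),
$$P_Nh_j(u-u^{(j)})\le C(r+\alpha_j^2/\tau_j)\le Cr.\tag{8}$$

At level $j$, consider the functions $w$ of the forms $0$, $u^{(j)}$ and, if $j>j_0$, $u^{(j)}-u^{(j-1)}$. There are at most $e^{2^{j+1}}$ of them. Keep those with $P_Nh_j(w)\le C_1r$, where the absolute constant $C_1$ is fixed in Step 4. By (6) and (7), each kept function satisfies $\|[w]_{\tau_j}\|\le C_2\alpha_j$ for an absolute constant $C_2$. Let $\mathcal G_j$ be the set of the corresponding functions $[w]_{\tau_j}/(C_2\alpha_j)$. All of them have norm at most one.

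*Step 3: selecting a candidate.* On the second fold, for $g\in\mathcal G_j$, compute
$$\hat K_{j,g}=M_{2/\gamma,\,2^{j+2}}\big((W_ig(X_i)g(X_i'))_i\big).$$
The summands have mean $\langle s,g\rangle^2$. Since $X$ and $X'$ are independent, their second moment is at most $4\|g\|^4/\gamma^2\le 4/\gamma^2$. By Lemma 2 and (4), with probability at least $1-e^{-k_0}$,
$$|\hat K_{j,g}-\langle s,g\rangle^2|\le12\varepsilon/\alpha_j\quad\text{for all }j\text{ and }g\in\mathcal G_j .$$
Let $\hat g$ be the function in a pair $(j,g)$ that maximizes $\hat K_{j,g}-12\varepsilon/\alpha_j$. Then $\kappa^2\ge\langle s,g\rangle^2-24\varepsilon/\alpha_j$, and so
$$|\langle s,g\rangle|\le\kappa+5\sqrt{\varepsilon/\alpha_j}\quad\text{for all }j\text{ and }g\in\mathcal G_j.\tag{9}$$

*Step 4: chaining from the scale of $u$.* Fix $u\in U$. Let $i$ be the largest level with $\alpha_i\ge\|u\|/6$. Then $\alpha_i\le\|u\|+r$ and $Ph_i(u)\le\|u\|^2/\tau_i\le36r$. Put $w_i=u^{(i)}$, and $w_j=u^{(j)}-u^{(j-1)}$ for $i<j\le j_1$.

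By (5), (7) and (8), there is an absolute constant $C_1$ with $P_Nh_j(w_j)\le C_1r$ for all these $j$. Thus each $w_j$ is kept. By (6), (7) and (9),
$$|\langle s,w_j\rangle|\le C_2\alpha_j\big(\kappa+5\sqrt{\varepsilon/\alpha_j}\big)+2Ph_j(w_j)\le C\big(\kappa\alpha_j+\sqrt{\varepsilon\alpha_j}\big),$$
where we used $r\le\sqrt{2\varepsilon\alpha_j}$. The remainder satisfies
$$P|u-u^{(j_1)}|\le\tau_{j_1}+Ph_{j_1}(u-u^{(j_1)})\le Cr.$$
Summing the geometric series gives $|\langle s,u\rangle|\le C(\kappa\alpha_i+\sqrt{\varepsilon\alpha_i}+r)$. The lemma follows from $\alpha_i\le\|u\|+r$, $\kappa\le2$ and $r\le\varepsilon$. ∎

**Estimating the Risk**: Following Bartl and Mendelson [2025], we estimate each link of a chain robustly. Our chain is built on the observed instances, so we need neither a distance oracle nor a norm equivalence.

**Lemma 4**: Fix $g$ with $\|g\|\le1$ and let $\beta=\langle s,g\rangle$. From the third fold one can construct $\hat L:U\to\mathbb R$ and numbers $\hat K,\hat D$ such that, with probability at least $1-10e^{-k_0}$,
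$$\sup_{u\in U}|\hat L(u)-\beta\langle s,u\rangle|\le C\varepsilon,\qquad \sup_{f\in F_0}|(P_N-P)A(f)|\le Cr,$$
$$\max\{|\hat K-\beta^2|,\ |\hat D-\beta\Delta|\}\le24\gamma^{-1}\sqrt{\log(e/\delta)/n}.$$

*Proof.* Let $\xi_i=W_ig(X_i')$. Take $\hat K=M_{2/\gamma,k_0}((\xi_ig(X_i))_i)$ and $\hat D=M_{2/\gamma,k_0}((\xi_i)_i)$. Their bounds follow from (1) and Lemma 2, and fail with probability at most $4e^{-k_0}$.

By (K1), outside an event of probability $5e^{-k_0}$, three further bounds hold: the bound for $A$, the bound $\sup_U|(P_N-P)(su)|\le Cr$, and the bound $Cr$ on the empirical complexity of $U$.

Now condition on $X_1,\dots,X_N$. The $\xi_i$ are independent, with means $\beta s(X_i)$ and second moments at most $4/\gamma^2$. Apply (K3) to the restrictions of $U$ to these instances. Put $d_{j_0}=p_{j_0}(u)$, and $d_j=p_j(u)-p_{j-1}(u)$ for $j>j_0$. Define
$$\hat L(u)=\sum_{j=j_0}^{j_1}M_{2|d_j|_2/\gamma,\ 2^{j+2}}\big((\xi_id_{j,i})_i\big).$$
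There are at most $e^{2^{j+1}}$ possible vectors $d_j$. By Lemma 2 and (4), with probability at least $1-e^{-k_0}$, for all $u$,
$$\Big|\hat L(u)-\frac\beta N\sum_is(X_i)\,p_{j_1}(u)_i\Big|\le\frac{12}\gamma\sum_{j=j_0}^{j_1}\sqrt{2^j/N}\,|d_j|_2\le C\varepsilon .$$
The last step uses $|d_{j_0}|_2\le1$ and $\sqrt{2^{j_0}/N}\le6r$ for the first term, and (K3) for the others.

Since $2^{j_1}\geq N$, (K3) also gives $|u-p_{j_1}(u)|_1\le Cr$. Combine this with $|\beta|\le2$, $|s|\le 2$ and the bound on $(P_N-P)(su)$. ∎

**Algorithm**: Compute $\hat g$ by Lemma 3, and compute $\hat L,\hat K,\hat D$ by Lemma 4 with $g=\hat g$. If $\hat K\le48\kappa_*^2$, set $\hat f_+=\hat f_-=t_0$. Otherwise let $\hat f_\pm$ minimize, up to an additive $r$,
$$P_NA(f)\mp\hat L(u_f)\big/\sqrt{\hat K}\qquad\text{over }f\in F_0.\tag{10}$$
If the sign of $\Delta$ is known, return $\hat f=\hat f_+$ when $\hat D\Delta>0$ and $\hat f=\hat f_-$ otherwise.

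Two candidates arise because $s$ and $-s$ give the same law in (1). Choosing between them is the *class assignment* step of Bao et al. [2022], and our rule is a weighted version of theirs.

**Theorem 1**: Let $n\ge5\log(16/\delta)$ and
$$\Lambda=\max\{|\Delta|,\ \kappa_*,\ \Psi^{-1}(G)\}.$$
Under either noise model, the following hold with probability at least $1-\delta$.

(a) For every prior, $\ \min\{\mathcal E(\hat f_+),\mathcal E(\hat f_-)\}\le C\varepsilon/\Lambda$.

(b) If $\Delta\ne0$ and its sign is known, then
$$R(\hat f)\le\inf_{f\in F}R(f)+C\,\frac{\varepsilon}{\Lambda}+C\,\Psi(\nu).$$
The last term can be omitted if $\nu\le c\Lambda$.

*Proof.* Work on the events of Lemmas 3 and 4, which fail with probability at most $13e^{-k_0}<\delta$. Let $\beta=\langle s,\hat g\rangle$, $\kappa=|\beta|$ and $\bar\kappa=\max(\kappa,\kappa_*)$. We first claim that
$$|\langle s,u\rangle|\le C\big(\bar\kappa\|u\|+\Psi(\bar\kappa)\big)\le C\bar\kappa\qquad(u\in U).\tag{11}$$
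If $\kappa_*\ge1$, this follows from $\|s\|\le2$. Otherwise it follows from Lemma 3, because $\sqrt{\varepsilon\|u\|}\le\kappa_*\|u\|+\varepsilon/\kappa_*$ and $\varepsilon\le\varepsilon/\kappa_*=\Psi(\kappa_*)$.

By (11), Lemma 1 and (3),
$$2|\langle s,u_f\rangle|-PA(f)\le C\Psi(\bar\kappa)\qquad(f\in F_0).\tag{12}$$
With (2), this gives $G\le C\Psi(\bar\kappa)$, so $\Psi^{-1}(G)\le C\bar\kappa$ by (3). Taking $u=1$ in (11) gives $|\Delta|\le C\bar\kappa$. Hence
$$\Lambda\le C\bar\kappa.\tag{13}$$
Note also that $|\hat K-\kappa^2|\le24\varepsilon\le24\kappa_*^2$.

*Case 1: $\hat K\le48\kappa_*^2$.* Then $\bar\kappa\le9\kappa_*$. Both candidates equal $t_0$, and
$$\mathcal E(t_0)\le G\le C\Psi(\kappa_*)=C\varepsilon/\kappa_*\le C\varepsilon/\Lambda.$$
This proves all claims in this case.

*Case 2: $\hat K>48\kappa_*^2$.* Then $\hat K/2\le\kappa^2\le2\hat K$, $\bar\kappa=\kappa$ and $|\kappa/\sqrt{\hat K}-1|\le C\varepsilon/\kappa^2$. By Lemma 4 and (11),
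$$\Big|\frac{\hat L(u)}{\sqrt{\hat K}}-\operatorname{sign}(\beta)\langle s,u\rangle\Big|\le\frac{C\varepsilon}\kappa+\frac{C\varepsilon}{\kappa^2}|\langle s,u\rangle|\le\frac{C\varepsilon}\kappa .$$
Also $r\le2\varepsilon/\kappa$. For the candidate indexed by $\operatorname{sign}(\beta)$, the objective (10) is therefore uniformly within $C\varepsilon/\kappa$ of (2). That candidate has excess risk at most $C\varepsilon/\kappa$, and (13) gives (a).

Let $f$ be the other candidate. Comparing its objective with that of $t_0$ gives $PA(f)+\langle s,u_f\rangle\le C\varepsilon/\kappa$. Since $\kappa\ge\kappa_*$, we have $\varepsilon/\kappa\le\Psi(\kappa)$, so
$$PA(f)\le|\langle s,u_f\rangle|+C\Psi(\kappa).$$
Together with (12), this bounds both $|\langle s,u_f\rangle|$ and $PA(f)$ by $C\Psi(\kappa)$. By (2),
$$\mathcal E(f)\le G+PA(f)+|\langle s,u_f\rangle|\le C\Psi(\kappa).$$
By the bound on $\hat D$, this candidate is returned only if $\kappa\le24\nu$. In that event $\Psi(\kappa)\le C\Psi(\nu)$ by (3), and $\Lambda\le C\nu$ by (13). This proves (b). ∎

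**Remark 1**: Since $\Lambda\ge|\Delta|$ and $\Psi(\nu)\le\nu\le\varepsilon/|\Delta|$, part (b) recovers the rate of Dan et al. Moreover, whenever the class beats $t_0$ by a fixed amount, part (a) gives the rate $O(\varepsilon)$ for every prior, including at $\Delta=0$.

**Special Case of Strongly Convex Losses**: Suppose $\ell(\cdot,y)$ is $L$-Lipschitz and $\mu$-strongly convex on a compact interval. This covers the squared, logistic and exponential losses. Then $A(t)\ge\mu(t-t_0)^2/2$ and $|B(t)|\le L|t-t_0|$, so $\Psi(\kappa)\le L^2\kappa^2/(2\mu)$. Theorem 1 becomes
$$\mathcal E(\hat f)\le C_{L,\mu}\left(\min\Big\{\frac\varepsilon{|\Delta|},\ \varepsilon^{2/3},\ \frac\varepsilon{\sqrt G}\Big\}+\frac{\log(e/\delta)}{n\gamma^2\Delta^2}\right).$$
The table compares the worst-case rates for fixed noise and $r\asymp n^{-1/2}$.

| Imbalance | Dan et al. [2020] | Theorem 1 |
|---|---|---|
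| $\lvert\Delta\rvert\ge n^{-1/6}$ | $1/(\lvert\Delta\rvert\sqrt n)$ | $1/(\lvert\Delta\rvert\sqrt n)$ |
| $n^{-1/3}\le\lvert\Delta\rvert\le n^{-1/6}$ | $1/(\lvert\Delta\rvert\sqrt n)$ | $n^{-1/3}$ |
| $n^{-1/2}\le\lvert\Delta\rvert\le n^{-1/3}$ | $1/(\lvert\Delta\rvert\sqrt n)$ | $1/(n\Delta^2)$ |
| $\Delta=0$, up to class assignment | undefined | $n^{-1/3}$ |

For the squared loss with the regression function in $F$, calibration [Bartlett et al., 2006] turns part (a) into excess 0-1 risk $O(\varepsilon^{1/3})$. The bound of Bao et al. [2022] for this loss is $O(\varepsilon^{1/4})$.

**Special Case of Other Losses**: Let $\varepsilon\le1$. The loss $(1-ty)/2$ is the scaled hinge loss on $[-1,1]$ and the 0-1 loss on $\{\pm1\}$. With $t_0\in\{\pm1\}$, it has $\psi(\theta)=(\theta-|b|)_+$ and $\Psi(\kappa)\asymp\kappa^2/(\kappa+|b|)$. Thus
$$\varepsilon/\kappa_*\asymp\min\{\varepsilon^{1/2},\ \varepsilon^{2/3}|b|^{-1/3}\}.$$
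At $b=0$ this is the exponent of Bao et al. [2022], while asymmetric labeling corruption changes the exponent to $2/3$.

For $b=0$ and $p\geq2$, the loss $(1-ty+|t|^p/p)/3$ on $[-1,1]$ has $\Psi(\kappa)\asymp\kappa^{p/(p-1)}$ for $\kappa\le1$. Hence $\varepsilon/\kappa_*\asymp\varepsilon^{p/(2p-1)}$, and every exponent between $1/2$ and $2/3$ occurs.

## 4 Spectral Approach

The algorithm of Section 3 is not computationally efficient in general. For kernel models, the weight can instead be read off from a leading eigenvector, much as in spectral initialization for phase retrieval [Netrapalli et al., 2013].

Let $\Phi$ map $\mathcal X$ into the unit ball of a separable Hilbert space, and let $F=\{f_w=\langle w,\Phi(\cdot)\rangle:\|w\|\le1\}$. Suppose that $\ell(\cdot,y)$ is $L$-Lipschitz and $\mu$-strongly convex on $[-1,1]$, and that $B(t)=b_1(t-t_0)$ is affine. The squared and logistic losses qualify. In this section constants may depend on $L$ and $\mu$.

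Put $\lambda=\big(\log(en/\delta)/(\gamma^2n)\big)^{1/3}$, and use the three folds as follows.

1. On the first fold, compute $S=P_N(\Phi\otimes\Phi)+\lambda I$. Put $\varphi=S^{-1/2}\Phi$.
2. On the second fold, compute the average $\bar V$ of $V=\frac W2\big(\varphi(X)\otimes\varphi(X')+\varphi(X')\otimes\varphi(X)\big)$. Let $\hat v$ be an eigenvector for the largest eigenvalue, scaled so that $\|\hat v\|^2$ equals that eigenvalue. If no eigenvalue is positive, put $\hat v=0$.
3. On the third fold, obtain $\hat f_\pm$ by minimizing $P_NA(f_w)\mp b_1\langle\hat v,S^{1/2}w\rangle$ over $\|w\|\le1$. Choose $\hat f$ as in Section 3, computing $\hat D$ with $g=\langle\hat v,\varphi(\cdot)\rangle/(C_3\|\hat v\|)$. The constant $C_3$ is fixed below. If $\hat v=0$, no choice is needed.

All computations take place in the span of the at most $2n$ training features. They consist of eigendecompositions and two convex programs, so they take polynomial time given the kernel matrix.

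**Theorem 2**: Let $n\geq5\log(16/\delta)$. With probability at least $1-\delta$,
$$\min\{\mathcal E(\hat f_+),\mathcal E(\hat f_-)\}\le C\left(\frac{\log(en/\delta)}{\gamma^2n}\right)^{1/3}.$$
If $\Delta\ne0$ and its sign is known, then also $\mathcal E(\hat f)\le C(\lambda+\nu^2)$.

*Proof.* We may assume $\lambda\le1$. Then $\sqrt{\log(en/\delta)/n}=\gamma\lambda^{3/2}\le\lambda$. We use four concentration bounds, each with failure probability at most $\delta/4$.

Let $\Sigma=P(\Phi\otimes\Phi)$. McDiarmid's inequality for the Hilbert–Schmidt norm gives $\|P_N(\Phi\otimes\Phi)-\Sigma\|\le C\lambda$. Hence, for a constant $C_3$,
$$P(\varphi\otimes\varphi)\preceq C_3^2I,\qquad S\preceq\Sigma+C\lambda I,\qquad \|\varphi(x)\|^2\le1/\lambda.$$
Condition on the first fold and let $v=P(s\varphi)$. By (1),
$$EV=v\otimes v,\qquad \|V\|\le\frac2{\gamma\lambda},\qquad EV^2\preceq\frac4{\gamma^2\lambda}P(\varphi\otimes\varphi).$$

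We use the operator Bernstein inequality [Minsker, 2017, Theorem 3.1, (3.9) and Section 3.2]. It states that if $\|V\|\le u_0$, $\|EV^2\|\le v_0^2$ and $\operatorname{tr}EV^2\le d_0v_0^2$ with $d_0\geq1$, then with probability at least $1-\delta/4$,
$$\|\bar V-EV\|\le C\big(v_0\sqrt{k/N}+u_0k/N\big),\qquad k=\log(ed_0/\delta).$$
Here we can take $v_0^2=C/(\gamma^2\lambda)$ and $d_0=1/\lambda\le n$. This gives $\|\bar V-v\otimes v\|\le C\lambda$.

By Weyl's inequality, $\|\bar V-\hat v\otimes\hat v\|\le C\lambda$ as well. Therefore
$$\|\hat v-v\|\,\|\hat v+v\|\le2\|\hat v\otimes\hat v-v\otimes v\|\le C\lambda .$$
For $z_*=\operatorname{sign}\langle\hat v,v\rangle$, it follows that $\|z_*\hat v-v\|\le C\sqrt\lambda$.

Fix $z\in\{\pm1\}$. Let $\hat w$ be the parameter of $\hat f_z$, let $w^*$ minimize the risk over the ball, and write $\mathcal E=\mathcal E(\hat f_z)$. By (2), $R(f_w)$ equals $PA(f_w)-b_1\langle v,S^{1/2}w\rangle$ plus a constant. By (K1), $\sup_w|(P_N-P)A(f_w)|\le C\lambda$. Hence
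$$\mathcal E\le C\lambda+L\|z\hat v-v\|\,\|S^{1/2}(\hat w-w^*)\|.$$
Strong convexity and the optimality of $w^*$ give $\|f_{\hat w}-f_{w^*}\|^2\le2\mathcal E/\mu$. So $\|S^{1/2}(\hat w-w^*)\|^2\le C(\mathcal E+\lambda)$. Solving for $\mathcal E$,
$$\mathcal E(\hat f_z)\le C\big(\lambda+\|z\hat v-v\|^2\big).\tag{14}$$
Taking $z=z_*$ proves the first claim.

Finally, $\|g\|\le1$ and $\langle s,g\rangle=\langle\hat v,v\rangle/(C_3\|\hat v\|)$. By the bound on $\hat D$ in Lemma 4, the sign $-z_*$ is chosen only if $|\langle\hat v,v\rangle|/\|\hat v\|\le C\nu$. In that case
$$\|\hat v\|\le\frac{|\langle\hat v,v\rangle|}{\|\hat v\|}+\|z_*\hat v-v\|\le C(\nu+\sqrt\lambda).$$
Then $\|z_*\hat v+v\|\le C(\nu+\sqrt\lambda)$, and (14) with $z=-z_*$ proves the second claim. ∎

## 5 Lower Bounds

We now show that neither term of Theorem 1 can be improved in the worst case. Let
$$\zeta=\min\{\pi,\ 1-\pi,\ \psi(1-|b|)\}.$$
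When $b=0$, the condition $\psi(1)>0$ says only that $t_0$ is not optimal for both labels. For the squared loss $(t-y)^2/4$ on $[-1,1]$, we have $\psi(1-|b|)=(1-|b|)^2/4>0$ for all noise rates.

**Theorem 3**: Fix a loss, a noise model and a prior with $\zeta>0$. Let $r\ge n^{-1/2}$ and $\varepsilon=r/\gamma$. For each statement below there are a class $F$ and a finite family of distributions with prior $\pi$ and $\mathcal R_n^\ell(F)\le r$. For every learner, even one that knows this family, the statement holds with probability at least $1/3$ under some member of the family. The constant $c>0$ depends only on $\zeta$, and $1/0=\infty$.

(a) If the learner returns two predictors, both have excess risk at least $c\min\{1,\varepsilon/\max(|\Delta|,\kappa_*)\}$.

(b) If it returns one predictor, the excess risk is at least $c\min\{1,\Psi(1/(\gamma|\Delta|\sqrt n))\}$.

(c) If it sees only $(X_i,Q_i)_{i\le n}$ and returns two predictors, both have excess risk at least $c\min\{1,\varepsilon/|\Delta|\}$.

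*Proof.* Put $\theta_0=1-|b|$ and $c_0=\min\{\zeta,456^{-2}\}$. The parameters $\kappa\in(0,\theta_0]$ and $d\in\mathbb N$ are chosen later.

*The distributions.* Since $\psi$ is continuous and $\psi(\theta)\le\theta$, the ratio $\psi(\theta)/\theta^2$ has a maximizer $\theta^*$ on $[\kappa,\infty)$. Let $\theta=\min(\theta^*,\theta_0)$ and $q=c_0\kappa^2/\theta^2\le\zeta$. Then
$$q\psi(\theta)\ge c_0\zeta\Psi(\kappa).\tag{15}$$
This is immediate if $\theta=\theta^*$. Otherwise it follows from $\Psi(\kappa)\le\kappa^2/\theta_0$ and $\psi(\theta_0)\ge\zeta$.

The instance space consists of a point $0$ of mass $1-q$ and points $(j,z)\in\{1,\dots,d\}\times\{\pm1\}$ of mass $q/(2d)$ each. For $\omega\in\{\pm1\}^d$ put
$$s_\omega(j,z)=\theta z\omega_j,\qquad s_\omega(0)=\frac\Delta{1-q}.$$
We have $|b|+\theta\le1$ and $|b+s_\omega(0)|\le(1-2\zeta+q)/(1-q)\le1$. So $b+s_\omega$ is a valid regression function, and the resulting prior is $\pi$. The point $0$ contributes at most $2\Delta^2$ to $\|s_\omega\|^2$, and the other points contribute $c_0\kappa^2$.

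*The class.* Let $t_\pm$ maximize $\pm\theta B(t)-A(t)$, with maximal values $\psi_\pm\ge0$. The larger of these is $\psi(\theta)$. Let $F$ consist of the Bayes predictors $f_\omega(j,z)=t_{z\omega_j}$, with a common optimal value at $0$.

Since $\psi_\pm\ge0$, we have $A(t_\pm)\le\theta|B(t_\pm)|$. Hence
$$\theta|B(t_\pm)|\le 2\theta|B(t_\pm)|-A(t_\pm)\le\psi(2\theta)\le4\theta^2\Psi(\kappa)/\kappa^2 .$$
It follows that $|\ell(t_\pm,y)-\ell(t_0,y)|\le3|B(t_\pm)|\le12\theta\Psi(\kappa)/\kappa^2$. So $\ell(f_\omega(j,z),y)$ is a constant plus $D_yz\omega_j$, where $|D_y|\le12\theta\Psi(\kappa)/\kappa^2$. Maximizing over each $\omega_j$ separately and using Jensen's inequality,
$$\mathcal R_n^\ell(F)\le\sum_y\frac{|D_y|}n\,d\sqrt{\frac{nq}d}\le24\sqrt{c_0}\,\frac{\Psi(\kappa)}\kappa\sqrt{\frac dn}.\tag{16}$$

*Reduction to testing.* The pointwise excess risks of a prediction $t$ at $s=\theta$ and at $s=-\theta$ add up to $\psi_++\psi_-+2A(t)\ge\psi(\theta)$. Given a predictor $f$, let $\hat\omega_j$ be the value of $\omega_j$ under which $f$ has the smaller excess risk on $\{(j,1),(j,-1)\}$. By (15),
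$$\mathcal E(f)\ge\frac{c_0\zeta\Psi(\kappa)}{2d}\,\#\{j:\hat\omega_j\ne\omega_j\}.\tag{17}$$
We will also use that the Kullback–Leibler divergence between signs with means $a+v$ and $a$ is at most $v^2/(1-a^2)\le4v^2/3$.

*Parts (a) and (c).* In (a), put $H=\kappa+|\Delta|$. Define a reference law for one observation by changing the conditional mean of $Q$ to $a$ unless $X=X'=0$. This law does not depend on $\omega$. The divergence of the true law from it is at most $\frac83\gamma^2c_0\kappa^2\|s_\omega\|^2$.

In (c), put $H=|\Delta|$. Now $E[Q\mid X]=a+\gamma\Delta s_\omega(X)$, and we change this to $a$ unless $X=0$. The divergence is at most $\frac43\gamma^2c_0\kappa^2\Delta^2$.

In both cases the divergence for $n$ observations is at most $I=3n\gamma^2\kappa^2H^2$. Take $d=\lceil16I+24\rceil$ and draw $\omega$ uniformly. Consider the event that one of the two outputs has $\hat\omega$ within Hamming distance $d/4$ of $\omega$. If the data come from the reference law, this event has probability at most $2e^{-d/8}$ by Hoeffding's inequality. By the data-processing form of Fano's inequality, its true probability is at most
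$$\frac{I+\log2}{d/8-\log2}\le\frac12 .$$
By (17), for some $\omega$, both outputs have excess risk at least $c_0\zeta\Psi(\kappa)/8$ with probability at least $1/2$.

It remains to choose $\kappa$. In (a), let $\Psi(\kappa)=\min\{\Psi(\theta_0),\varepsilon/\max(|\Delta|,\kappa_*)\}$, which implies $\kappa\le\kappa_*$. In (c), let $\Psi(\kappa)=\min\{\Psi(\theta_0),\varepsilon/|\Delta|\}$. Either way $H\Psi(\kappa)\le2\varepsilon$. By (16) and (3),
$$\mathcal R_n^\ell(F)\le24\sqrt{c_0}\,\big(7\gamma H\Psi(\kappa)+5/\sqrt n\big)\le456\sqrt{c_0}\,r\le r.$$
Since $\Psi(\theta_0)\ge\zeta$, both parts follow.

*Part (b).* Take $d=1$ and $\kappa=\min\{\theta_0,1/(\gamma|\Delta|\sqrt n)\}$. By (16), $\mathcal R_n^\ell(F)\le r$. The product $s_\omega(X)s_\omega(X')$ depends on $\omega$ only when exactly one of the two instances is $0$. Define a reference law by changing the conditional mean of $Q$ to $a$ on those pairs.

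For $n$ observations, each of the two true laws has divergence at most $\frac{16}3n\gamma^2c_0\kappa^2\Delta^2\le6c_0$ from the reference law. By Pinsker's inequality, their total variation distance from each other is at most $2\sqrt{3c_0}\le1/3$. So for some $\omega$ we have $\hat\omega\ne\omega$ with probability at least $1/3$. Now apply (17). ∎

Fix $\zeta>0$ and $\delta=1/4$, and suppose the sign of $\Delta$ is known. Theorems 1 and 3 show that the minimax excess risk over problems with $\mathcal R_n^\ell(F)\le r$, where $r\geq n^{-1/2}$, is of order
$$\min\left\{1,\ \frac{\varepsilon}{\max(|\Delta|,\kappa_*)}+\Psi\Big(\frac1{\gamma|\Delta|\sqrt n}\Big)\right\}.$$
Part (c) shows that the rate of Dan et al. is the optimal one for pointwise data.

**Remark 2**: The first bound of Theorem 2 is optimal up to its logarithm. Take the squared loss with $b=0$ and $\pi=1/2$. In the proof of (a) we can then take $\theta=\kappa$, so that $t_\pm=\pm\kappa$. Put $\Phi(0)=0$ and $\Phi(j,z)=ze_j$ for orthonormal vectors $e_j$. Then $f_\omega=f_w$ with $\|w\|^2=d\kappa^2\le48n\gamma^2\kappa^6+25\kappa^2$. This is at most $1$ for $\kappa^2=\frac1{50}\min\{1,(\gamma^2n)^{-1/3}\}$, and the resulting lower bound is $c\kappa^2$.

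**Remark 3**: Allowing the output $t_0$ in Theorem 1 matters. On $\{\pm1\}$-valued predictors the squared loss equals the 0-1 loss. So for $b=\Delta=0$ and $\varepsilon\le1$, Theorem 3(a) with $\mathcal T=\{\pm1\}$ forces the rate $\varepsilon^{1/2}$ on every learner confined to $F$. Adding the single predictor $t_0=0$ improves it to $\varepsilon^{2/3}$.

## 6 Estimation of Prior and Complexity Parameters

Besides the noise rates, the algorithms need the following information.

**Class prior**: The value of $\pi$ is never used, since $\hat K$ supplies the normalization. Class assignment uses only the sign of $\Delta$. This sign says which class is the majority, counted after the flips in the case of labeling corruption.

If the sign is unknown or $\Delta=0$, a sample of $m$ class-labeled examples can be used instead, as in Zhang and Yan [2007] and Bao et al. [2022]. The variable $(Y-b)\hat g(X)$ has mean $\beta$ and second moment at most $4$. Lemma 2 therefore finds the sign of $\beta$ unless $\kappa\le C\sqrt{\log(e/\delta)/m}$. The proof of Theorem 1(b) then applies with $\nu=\sqrt{\log(e/\delta)/m}$.

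**Complexity**: The number $r$ can be computed from $n$ additional unlabeled instances. Add $C\sqrt{\log(e/\delta)/n}$ to the empirical version of $\mathcal R_n^\ell(F)$. By McDiarmid's inequality, with probability at least $1-\delta$ the result is admissible and within a constant factor of the smallest admissible value.

## 7 Conclusion and Future Work

We determined the minimax excess risk of learning from noisy S-D pairs in terms of the loss, the Rademacher complexity, the noise and the class imbalance. Near balance and up to class assignment, the loss sets the exponent, which lies between $1/2$ and $2/3$. The general upper bound is information-theoretic, and the lower bound concerns the hardest class of a given complexity. Two questions remain open: which classes beyond kernel models admit an efficient algorithm with exponent $2/3$, and what the corresponding rates are in terms of local complexities.
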